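\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{observation}[lemma]{Observation}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\jobs}{\mathcal{J}}
\newcommand{\cSkey}{\cS_{\textup{key}}}
\newcommand{\val}[1]{\varSigma(#1)}
\newcommand{\WSPS}{\textup{\texttt{WSPS}}}

\begin{document}

\title{\textbf{Short proofs for scheduling on a single shared processor}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the problem of maximizing the total weighted overlap of $n$ jobs with non-negative weights on a single shared processor. Dereniowski and Kubiak gave two $O(n\log n)$-time algorithms for it. The first is optimal when the jobs can be ordered so that processing times do not decrease and weights do not increase. The second is a $\frac12$-approximation for all instances, and this ratio is tight for that algorithm. We give short, self-contained proofs of both results. Each proof compares the algorithm with an arbitrary feasible schedule on the jobs whose weights exceed a threshold. No schedule is transformed, and no structural theorem about optimal schedules is needed.
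\end{abstract}

\section{Introduction}

Suppose that several agents, each with one job and one private processor, compete for the time of a single subcontractor. While the subcontractor works on job $j$ alongside its owner, the job advances twice as fast and the subcontractor earns $w_j\ge 0$ per unit of time. The subcontractor serves one job at a time and wants to earn as much as possible. Heavy jobs pay better, but short jobs are the first to disappear.

Dereniowski and Kubiak~\cite{DK17} proved two results on this problem. If the shorter jobs are also the heavier ones, then it is optimal to serve all jobs, shortest first \cite[Lemma~5.1]{DK17}. In general, serving only a certain subsequence of the jobs, the \emph{key sequence}, earns at least half of the optimum, and this ratio is tight \cite[Theorem~3]{DK17}. The algorithms and the statements are theirs. Our contribution is a simpler proof of each.

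Both proofs fix a threshold $\theta$ and count only the time spent on jobs heavier than $\theta$. If the longest such job has length $p$, then no schedule is paid for more than $p$ units of this time, while the key sequence is paid for at least $p/2$. Integration over $\theta$ gives the approximation ratio. For the exact result, the same count is bounded by a one-line recurrence.

Section~\ref{sec:related} compares these arguments with earlier ones. Section~\ref{sec:problem} defines the problem, and Section~\ref{sec:prelim} derives three observations from the definitions. The exact algorithm is analyzed in Section~\ref{sec:anti} and the approximation algorithm in Section~\ref{sec:approx}; these two sections are independent of each other.

\section{Related work}\label{sec:related}

Vairaktarakis and Aydinliyim~\cite{VA07} showed that shortest-first order is optimal for equal weights when each job gets at most one interval on the shared processor. Hezarkhani and Kubiak~\cite{HK15} removed the restriction to one interval. The schedules in Observation~\ref{obs:build} below, and the formula for their completion times, come from these works; see \cite[Observation~5.1]{DK16}.

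For weighted jobs, Dereniowski and Kubiak \cite[Lemma~4.3]{DK16} proved, by a series of schedule transformations, that some optimal schedule is \emph{synchronized}: each job that uses a shared processor does so in one interval, and finishes there and on its private processor simultaneously. Both proofs in~\cite{DK17} invoke this theorem. The optimality proof then selects an extremal counterexample and applies three further transformations, which exchange, remove and insert jobs. The approximation proof associates step functions, called envelopes, with the key sequence and with an optimal schedule, and compares them by a case analysis. Our upper bound in Section~\ref{sec:approx} integrates to the area of their upper envelope. Working one threshold at a time replaces both of their envelope lemmas by a single chain of inequalities.

In~\cite{DK18} the same authors let a job use several shared processors at once. They extend the optimality of shortest-first order, for instances in which shorter jobs are heavier, to that model, again through normal forms and schedule transformations. They also obtain a $5/8$-approximation for one shared processor by a different algorithm, based on minimum-cost flow. We do not reprove those results.

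The tools used here are classical. Comparing two solutions on every set of heaviest elements is the standard way to analyze the greedy algorithm for matroids and independence systems; see Edmonds~\cite{E71} and Korte and Hausmann~\cite{KH78}. Writing one capacity inequality per job, in order of completion, is familiar from preemptive scheduling on uniform machines~\cite{LS20}, and the linear program in \cite[Section~2]{DK18} is also built on the order of private completion times. Finally, Section~\ref{sec:anti} uses a case of the rearrangement inequality~\cite{HLP52}, whose proof we include.

\section{Problem formulation}\label{sec:problem}

We use the model of~\cite{DK17}. Each job $j\in\jobs=\{1,\ldots,n\}$ has a processing time $p_j\ge0$, a weight $w_j\ge0$ and a private processor $\cP_j$. There is one shared processor $\cM$. A \emph{feasible} schedule $\cS$ runs each job $j$ on $\cP_j$ in an interval $(0,C_{\cS}(j))$, and on $\cM$ in a possibly empty collection of open intervals of total length $p_j-C_{\cS}(j)$. All intervals used on $\cM$ must be pairwise disjoint.

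An \emph{overlap} of $j$ is a maximal interval in which $j$ runs on both $\cP_j$ and $\cM$. Let $t_{\cS}(j)$ be the total length of the overlaps of $j$, and write $t_{\cS}(A)=\sum_{j\in A}t_{\cS}(j)$ for $A\subseteq\jobs$. The problem $\WSPS$ asks for a feasible schedule that maximizes the \emph{total weighted overlap}
\[
\val{\cS}=\sum_{j\in\jobs}w_j\,t_{\cS}(j).
\]
Throughout, the jobs are numbered so that $p_1\le\cdots\le p_n$. Running times count comparisons and arithmetic operations, and include this sorting.

\section{Preliminaries}\label{sec:prelim}

The first observation eliminates the weights. For $\theta\ge0$ let $H_\theta=\{j\in\jobs : w_j>\theta\}$.

\begin{observation}\label{obs:layers}
Every feasible schedule $\cS$ satisfies $\val{\cS}=\int_0^\infty t_{\cS}(H_\theta)\,d\theta$.
\end{observation}
\begin{proof}
Job $j$ contributes $t_{\cS}(j)$ to the integrand for $0\le\theta<w_j$, and nothing otherwise.
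\end{proof}

The second is the only constraint on schedules that we need.

\begin{observation}\label{obs:capacity}
For every feasible schedule $\cS$ and every non-empty $A\subseteq\jobs$,
\[
t_{\cS}(A)\le\max_{j\in A}\bigl(p_j-t_{\cS}(j)\bigr).
\]
\end{observation}
\begin{proof}
Job $j$ spends at least $t_{\cS}(j)$ units on $\cM$, so it leaves $\cP_j$ by time $p_j-t_{\cS}(j)$. Thus the overlaps of the jobs in $A$ all lie between time $0$ and the stated maximum. They are pairwise disjoint because they all use $\cM$.
\end{proof}

The third describes the schedules that the algorithms produce. Given jobs $j_1<\cdots<j_k$, put
\[
c_0=0,\qquad c_r=\frac{c_{r-1}+p_{j_r}}{2}\quad(r=1,\ldots,k).
\]
The schedule $(j_1,\ldots,j_k)$ runs $j_r$ on $\cM$ in $(c_{r-1},c_r)$ and on its private processor in $(0,c_r)$. All other jobs run on their private processors only.

\begin{observation}\label{obs:build}
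For $j_1<\cdots<j_k$, the schedule $\cS=(j_1,\ldots,j_k)$ is feasible, and for $r=1,\ldots,k$,
\[
t_{\cS}(\{j_1,\ldots,j_r\})=c_r=\sum_{i=1}^r 2^{\,i-r-1}p_{j_i}.
\]
\end{observation}
\begin{proof}
Since $0\le p_{j_1}\le\cdots\le p_{j_k}$, induction gives $c_{r-1}\le c_r\le p_{j_r}$. So the intervals on $\cM$ are disjoint, and $j_r$ receives $c_r+(c_r-c_{r-1})=p_{j_r}$ units of processing. The values $t_{\cS}(j_i)=c_i-c_{i-1}$, $i\le r$, add up to $c_r$. Unrolling the recurrence gives the last expression.
\end{proof}

\section{An $O(n\log n)$-time optimal algorithm for antithetical instances}\label{sec:anti}

Following~\cite{DK17}, an instance is \emph{antithetical} if $p_i\le p_j$ implies $w_i\ge w_j$ for all jobs $i,j$. In such an instance $w_1\ge\cdots\ge w_n$, however ties in processing times are broken. The next lemma therefore solves these instances in time $O(n\log n)$.

\begin{lemma}\label{lem:anti}
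If $p_1\le\cdots\le p_n$ and $w_1\ge\cdots\ge w_n\ge0$, then the schedule $\cS^*=(1,\ldots,n)$ is optimal for $\WSPS$.
\end{lemma}
\begin{proof}
Let $\cS$ be any feasible schedule. Every non-empty $H_\theta$ has the form $A=\{1,\ldots,k\}$, so by Observation~\ref{obs:layers} it suffices to prove $t_{\cS}(A)\le t_{\cS^*}(A)$ for such sets.

List $A$ as $\pi(1),\ldots,\pi(k)$ in non-decreasing order of $p_j-t_{\cS}(j)$. Put $T_0=0$ and $T_i=t_{\cS}(\{\pi(1),\ldots,\pi(i)\})$. Observation~\ref{obs:capacity}, applied to the first $i$ jobs of the list, gives $T_i\le p_{\pi(i)}-(T_i-T_{i-1})$, that is, $T_i\le(T_{i-1}+p_{\pi(i)})/2$. Hence
\begin{equation}\label{eq:anti}
t_{\cS}(A)=T_k\;\le\;\sum_{i=1}^k2^{\,i-k-1}p_{\pi(i)}\;\le\;\sum_{i=1}^k2^{\,i-k-1}p_i\;=\;t_{\cS^*}(A).
\end{equation}
The last equality is Observation~\ref{obs:build}. For the second inequality, sort $\pi$ by swapping adjacent entries with $\pi(i)>\pi(i+1)$; each such swap adds $2^{\,i-k-1}(p_{\pi(i)}-p_{\pi(i+1)})\ge0$ to the sum.
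\end{proof}

\section{A $1/2$-approximation algorithm}\label{sec:approx}

The weights are now arbitrary non-negative numbers. As in~\cite{DK17}, jobs of equal length are numbered by non-decreasing weight, and jobs $i_1<\cdots<i_\ell$ form a \emph{key sequence} if, with $i_0=0$,
\begin{enumerate}[label={\normalfont(\roman*)}]
\item\label{it:last} $i_\ell=n$,
\item\label{it:decr} $w_{i_1}>\cdots>w_{i_\ell}$,
\item\label{it:block} $w_j\le w_{i_r}$ whenever $i_{r-1}<j\le i_r$ and $1\le r\le\ell$.
\end{enumerate}
Read from right to left, these conditions say: keep job $n$, then scan $n-1,\ldots,1$ and keep a job exactly when it is strictly heavier than the job most recently kept. So the key sequence exists and is unique. Let $\cSkey=(i_1,\ldots,i_\ell)$.

\begin{theorem}\label{thm:main}
For every instance of $\WSPS$ with $n$ jobs and non-negative weights, the key sequence and the schedule $\cSkey$ can be computed in time $O(n\log n)$, and
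\[
\val{\cSkey}\ge\tfrac12\val{\cS}\quad\text{for every feasible schedule }\cS.
\]
The ratio is tight: for every $\varepsilon>0$ there is an instance in which $\val{\cSkey}$ is less than $\frac12+\varepsilon$ times the optimum.
\end{theorem}
\begin{proof}
After sorting, the scan and the computation of $c_1,\ldots,c_\ell$ take linear time.

Fix $\theta\ge0$ with $H_\theta\ne\emptyset$, and let $m$ be the largest index in $H_\theta$. By~\ref{it:last}, we have $i_{r-1}<m\le i_r$ for some $r$. By~\ref{it:decr} and~\ref{it:block}, the jobs $i_1,\ldots,i_r$ all have weight at least $w_m$, so they all belong to $H_\theta$. In particular $i_r=m$. Therefore
\begin{equation}\label{eq:half}
t_{\cSkey}(H_\theta)\;\ge\;c_r\;=\;\frac{c_{r-1}+p_m}{2}\;\ge\;\frac{p_m}{2}\;\ge\;\frac{t_{\cS}(H_\theta)}{2}.
\end{equation}
The first inequality follows from Observation~\ref{obs:build}. The last follows from Observation~\ref{obs:capacity}, since $m$ is a longest job in $H_\theta$. Integrating over $\theta$ and using Observation~\ref{obs:layers} gives $\val{\cSkey}\ge\frac12\val{\cS}$.

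For tightness we use the example of~\cite{DK17}: $n$ jobs with $p_j=w_j=1$. The key sequence is job $n$ alone, so $\val{\cSkey}=\frac12$. By Observation~\ref{obs:build}, the schedule $(1,\ldots,n)$ has value $1-2^{-n}$, and $\frac12<(\frac12+\varepsilon)(1-2^{-n})$ for all large $n$.
\end{proof}

\section{Open problems and further research}

The complexity of $\WSPS$ was left open in~\cite{DK17,DK18}, and our arguments do not settle it. The proof of Lemma~\ref{lem:anti} works because one schedule maximizes $t_{\cS}(H_\theta)$ for all $\theta$ at once. In general no such schedule exists. For instance, let $p_1=w_1=1$ and $p_2=w_2=2$. The largest possible value of $t_{\cS}(2)$ is $1$, and attaining it forces job $2$ to occupy $\cM$ until time $1$, so that $t_{\cS}(\{1,2\})=1$. The schedule $(1,2)$, however, has total overlap $5/4$. An exact algorithm for all instances must therefore trade one threshold against another.

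\begin{thebibliography}{9}

\bibitem{DK16}
D.~Dereniowski and W.~Kubiak.
Shared multi-processor scheduling.
arXiv:1607.06021, 2016.

\bibitem{DK17}
D.~Dereniowski and W.~Kubiak.
Shared processor scheduling.
arXiv:1704.06361, 2017.

\bibitem{DK18}
D.~Dereniowski and W.~Kubiak.
Shared processor scheduling of multiprocessor jobs.
arXiv:1807.08011, 2018.

\bibitem{E71}
J.~Edmonds.
Matroids and the greedy algorithm.
\emph{Mathematical Programming}, 1:127--136, 1971.

\bibitem{HLP52}
G.~H. Hardy, J.~E. Littlewood, and G.~P\'olya.
\emph{Inequalities}, second edition, Chapter~X.
Cambridge University Press, 1952.

\bibitem{HK15}
B.~Hezarkhani and W.~Kubiak.
Decentralized subcontractor scheduling with divisible jobs.
\emph{Journal of Scheduling}, 18(5):497--511, 2015.

\bibitem{KH78}
B.~Korte and D.~Hausmann.
An analysis of the greedy heuristic for independence systems.
\emph{Annals of Discrete Mathematics}, 2:65--74, 1978.

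\bibitem{LS20}
J.~K. Lenstra and D.~B. Shmoys.
\emph{Elements of Scheduling}.
arXiv:2001.06005, 2020.

\bibitem{VA07}
G.~L. Vairaktarakis and T.~Aydinliyim.
Centralization versus competition in subcontracting operations.
Technical Memorandum 819, Case Western Reserve University, 2007.

\end{thebibliography}

\end{document}
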